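# The Price of Switching Risk Measures in Distributional Bandits with Heavy-Tail Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence set in the 1-Wasserstein distance is valid for all Lipschitz risk measures at once, so the risk measure may be chosen after the data are seen. This paper studies what that freedom costs. We consider $K$ actions with bounded $p$-th moments, $1<p<2$, and a user who selects the risk measure adaptively, changes it fewer than $S$ times, and may know the distributions. For large $K$, horizons $n\ge K\,\mathrm{polylog}(K)$, and known $S\ge\ln K$, we show that the minimax regret is of order
$$\frac{(K\ln K)^{1-1/p}\,n^{1/p}}{\big(\ln(e+\ln K/\ln S)\big)^{1/p}}.$$
For $2\le S<\ln K$, discarding all data at every change is optimal up to a factor $O((\ln S)^{1/p})$. In contrast, changes fixed in advance do not increase the order of the minimax regret. Our lower bound uses monotone, translation-equivariant risk measures. For longer horizons, it also holds for spectral risk measures with the denominator squared.

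## 1 Introduction

Risk-aware bandits evaluate an action through a functional of its outcome distribution, such as conditional value-at-risk (CVaR). Lee et al. [1] developed a framework for heavy-tailed outcomes that is agnostic to this functional. Their median of empirical quantiles (MoEQ) estimates each distribution in the 1-Wasserstein distance, and their DistLCB algorithm turns the estimate into a confidence bound for any Lipschitz risk measure. Their worst-case regret bound is $O((K\ln n)^{1-1/p}n^{1/p})$, and their lower bound is $\Omega(K^{1-1/p}n^{1/p})$.

A distinctive feature of this framework is that its confidence event does not involve the risk measure. A portfolio manager could inspect past returns, move from the mean to CVaR, and keep all previous estimates. The regret criteria in [1] fix the risk measures in advance and do not use this feature. We ask how far the logarithm can be reduced while the feature is retained.

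There are two elementary ways to serve a user who goes through $S$ risk measures. Restarting at each change multiplies the regret by $S^{1-1/p}$. Making all $K$ confidence sets hold simultaneously multiplies it by $(\ln K)^{1-1/p}$. We show that the better of these is nearly optimal, and we identify the remaining gain when $S\ge\ln K$. For $1<p<2$, large $K$, and $n\ge K\,\mathrm{polylog}(K)$, we make three contributions.

- We prove a lower bound for every $S\ge2$. Already $S=\lceil\ln K\rceil$ forces the factor $(\ln K)^{1-1/p}/(\ln\ln K)^{1/p}$, although the distributions never change.
- We extend MoEQ to a list estimator. At sufficiently high confidence, a sample that locates a distribution to accuracy $\Delta$ also yields $e^{O(\Delta/\varepsilon)}$ candidates, one of which has accuracy $\varepsilon$.
- We use these lists in an algorithm that matches the lower bound for all $S\ge\ln K$, up to constants depending on $p$.

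## 2 Related Work

The lower bound $\Omega(K^{1-1/p}n^{1/p})$ is due to Bubeck et al. [2] for the mean and was extended to risk criteria in [1, 3]. Wei and Srivastava [5] attained it for the mean by adapting MOSS [4]. Pareto regret [6, 7, 8] involves several objectives, but it is at most the regret in any fixed coordinate [7], so it does not measure the cost of changing the objective.

Objectives that vary across rounds appear in preference-aware bandits [9] and sleeping bandits [10]. The closest model is contextual bandits with cross-learning [11], with the risk measure as the context. For bounded stochastic rewards and adversarial contexts, Balseiro et al. [11] obtain $\tilde\Theta(\sqrt{Kn})$. This does not resolve logarithmic factors or the dependence on the number of changes. Our question is also related in spirit to adaptive data analysis [12]. Table 1 summarizes the bounds.

| Reference | Risk measures | Lower bound | Upper bound |
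|---|---|---|---|
| [1] | One, fixed | $1$ | $(\ln n)^{1-1/p}$ |
| [2], Proposition 6.3 | Sequence fixed in advance | $1$ | $1$ |
| Ours | Adaptive, $2\le S<\ln K$ | $S^{1-1/p}/(\ln S)^{1/p}$ | $S^{1-1/p}$ |
| Ours | Adaptive, $S\ge\ln K$ | $(\ln K)^{1-1/p}/\big(\ln(e+\frac{\ln K}{\ln S})\big)^{1/p}$ | Matching |

Table 1: Worst-case regret divided by $K^{1-1/p}n^{1/p}$, up to constants, under the conditions of Corollary 6.5.

Our proofs borrow rare-outlier instances [2], the confidence schedule of MOSS [4], median elimination [13], uniform median-of-means bounds [14], the entropy bound for monotone functions [15], and the use of a random subsample to set a threshold [17].

## 3 Preliminaries

### 3.1 Heavy Tails and Lipschitz Risk Measures

Fix $p\in(1,2)$ and let $p'=p/(p-1)$. The symbols $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. We treat outcomes as losses.

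**Assumption 3.1 (Bounded Moment).** Each action $a\in[K]$ has a fixed law $\mu_a\in\mathcal H(p):=\{\mu:\mathbb E_\mu|X|^p\le1\}$.

For laws with CDFs $F$ and $G$, the 1-Wasserstein distance is $W_1=\int_{\mathbb R}|F-G|=\int_0^1|F^{-1}-G^{-1}|$.

**Definition 3.2 (Risk Measures).** A functional $\rho$ on laws with finite mean is *$\kappa$-Lipschitz* if $|\rho(\mu)-\rho(\mu')|\le\kappa W_1(\mu,\mu')$. It is *monetary* if it is monotone under first-order stochastic dominance and $\rho(X+x)=\rho(X)+x$. It is *spectral* if $\rho(\mu)=\int_0^1\phi F^{-1}$ for a nondecreasing $\phi\ge0$ with integral one.

A spectral risk measure is monetary and $(\sup\phi)$-Lipschitz. Unless stated otherwise, $\kappa=1$, so all sub-optimality gaps are at most 2. For a general $\kappa$ and a moment bound $\nu_p$, the minimax regret scales by $\kappa\nu_p^{1/p}$.

### 3.2 Bandits with Switching Risk Measures

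In round $t$, a user announces a Lipschitz risk measure $\rho_t$. The learner then selects $A_t$ and observes a fresh sample from $\mu_{A_t}$. The regret is
$$\mathcal R_n:=\mathbb E\sum_{t=1}^n\Big(\rho_t(\mu_{A_t})-\min_a\rho_t(\mu_a)\Big).$$

An *oblivious* user fixes the sequence $(\rho_t)$ in advance. An *adaptive* user may use the laws $(\mu_a)$, past actions and observations, and private randomness, but cannot foresee future samples or random choices. A *segment* is a maximal interval on which $\rho_t$ is constant.

We write $\mathcal R^*(n,K,S)$ for the minimax regret against adaptive users with at most $S$ segments, where the learner knows $n,K,S,p$. For $S\ge2$, define
$$M:=\min\{S,\ln K\},\qquad D:=\ln(e+M/\ln S).$$

## 4 From Median of Empirical Quantiles to Short Lists

MoEQ splits a sample into an odd number of blocks and takes the pointwise median of their quantile functions, or equivalently of their CDFs [1]. We use the following version of its deviation inequality.

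**Lemma 4.1 (MoEQ).** For $\eta\in(0,1]$ and $\ell\ge1$, there is an MoEQ estimator $\mathrm{Est}(\eta,\ell)$ that uses $N(\eta,\ell)\le C\ell\eta^{-p'}$ samples and satisfies, for every $\mu\in\mathcal H(p)$,
$$\mathbb P\big(W_1(\hat\mu,\mu)>x\eta\big)\le e^{-\ell}x^{-2}\qquad(x\ge1).$$

Allowing several answers improves the accuracy at the same order of sample size.

**Theorem 4.2 (List Estimation).** There is $C_1=C_1(p)\ge1$ with the following property. Let $0<\varepsilon\le\Delta\le1$, $d=\Delta/\varepsilon$, and $\ell\ge C_1d^{C_1}$. There is a procedure $\mathrm{List}(\Delta,\varepsilon,\ell)$ that uses at most $C\ell\Delta^{-p'}$ samples and returns at most $e^{C_1d}$ laws. For every $\mu\in\mathcal H(p)$, with probability at least $1-e^{-\ell}$, one of these laws is within $\varepsilon$ of $\mu$ in $W_1$.

Both proofs are in Appendix A. The linear dependence on $d$ in the exponent is what allows our upper and lower bounds to match.

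## 5 Distributional Bandits with Switching Risk Measures

Given $\Delta\in(0,1]$, let $\Delta_j=2^{\max(j,0)}\Delta$ for $j\in\mathbb Z$. Let $J\ge0$ be minimal with $\Delta_J\ge1$.

### 5.1 Batched DistLCB

Our baseline is DistLCB with a MOSS-type confidence schedule. It has a parameter $\lambda\ge1$ and uses $\Delta=\min\{1,(K\lambda/n)^{1-1/p}\}$.

Every action starts at stage $J$, with the point mass at zero as its estimate. An action at stage $j+1$ moves to stage $j$ after $N(\Delta_j,\lambda+2|j|)$ further pulls, and $\mathrm{Est}$ computes its new estimate from these pulls. Stages continue through the negative integers. In round $t$, the learner selects an action minimizing $\rho_t(\hat\mu_a)-\Delta_{j(a)}$, where $j(a)$ is its current stage.

### 5.2 Distributional List Elimination

We use the following form of median elimination [13], proved in Appendix C.1.

**Lemma 5.1.** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/e]$. For a fixed $\rho$ and a nonempty set $U$ of actions, a procedure $\mathrm{Best}(U)$ uses at most $C|U|\varepsilon^{-p'}\ln(1/\delta)$ pulls and returns an $\varepsilon$-optimal member of $U$ with probability at least $1-\delta$.

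Let $L=\ln K$ and $\Lambda=L/\ln S$. If $\Lambda$ is below a large constant $\Lambda_0(p)$, our algorithm **DistList** runs batched DistLCB with $\lambda=L$. Otherwise, it sets
$$d=\frac{\ln\Lambda}{2C_1},\qquad \Delta=\Big(\frac{KLd}{n}\Big)^{1-1/p},\qquad\varepsilon=\frac\Delta d,\qquad\delta=S^{-3}.$$
In each segment, with risk measure $\rho$, it performs four steps.

1. **Screen.** Set $V=[K]$. For $j=J-1,\dots,0$, compute $\hat\mu_{a,j}=\mathrm{Est}(\Delta_j,3L+2j)$ for each $a\in V$ that lacks it. Then remove the actions with $\rho(\hat\mu_{a,j})>\min_{b\in V}\rho(\hat\mu_{b,j})+2\Delta_j$. After the last stage, compute $\mathcal L_a=\mathrm{List}(\Delta,\varepsilon,3L)$ for each $a\in V$ that lacks a list.
2. **Set a threshold.** Let $U$ contain the first action of $V$, and each other action of $V$ independently with probability $1/S$. Let $a_0=\mathrm{Best}(U)$. Estimate $\mu_{a_0}$ by $\hat\mu=\mathrm{Est}(\varepsilon,\ln(1/\delta))$ and set $\tau=\rho(\hat\mu)-5\varepsilon$.
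3. **Test.** For each $a\in V$ and each untested $\theta\in\mathcal L_a$ with $\rho(\theta)<\tau$, run $\mathrm{Est}(\varepsilon,\ln(1/\delta))$ on $a$. Accept $\theta$ if it is within $2\varepsilon$ of the estimate, and reject it otherwise.
4. **Commit.** Let $G$ contain the actions of $V$ that have an accepted $\theta$ with $\rho(\theta)<\tau$. Run $\mathrm{Best}(G\cup\{a_0\})$ and pull its output until the segment ends.

Every call uses fresh samples. Screening estimates, lists, and test verdicts are kept permanently. A call interrupted by a change of risk measure is abandoned.

In expectation, at most $S$ actions are better than every member of $U$. Only about $S^2$ tests can therefore cause an optimal action to be missed. This lets the expensive tests use confidence $\ln(1/\delta)=O(\ln S)$ in place of $\ln K$.

## 6 Regret Analysis

### 6.1 Lower Bounds

**Theorem 6.1 (Minimax Lower Bound).** Let $1<p<2$, $K\ge C$, and $S\ge2$.

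(a) Suppose $n\ge CK(\ln K)^{2+p'}$. For every policy, there are laws in $\mathcal H(p)$ and an adaptive user with at most $S$ segments such that
$$\mathcal R_n\ge c\,(KM)^{1-1/p}n^{1/p}D^{-1/p}.$$
The user announces only 2-Lipschitz monetary risk measures.

(b) Suppose $n\ge K^{2+3p'}$. The same statement holds for spectral risk measures with $\phi\le2$, with $D^{-2/p}$ in place of $D^{-1/p}$.

*Proof Sketch.* The full proof is in Appendix B. A few actions have a rare outlier of one of $T$ shapes, and the user favors a different shape in each phase. Among the actions with the favored shape, the user penalizes all except a few whose outliers have not appeared. These few are selected by rejection sampling, which cancels the evidence in the learner's earlier samples, so the search must start again. Among tails of $W_1$-size $\Delta$, one can separate $T$ shapes by about $\Delta/\ln(2T)$. This produces the factor $D$. □

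**Remark 6.2 (Comparison with Prior Lower Bounds).** The bounds in [1, 2, 3] have order $K^{1-1/p}n^{1/p}$ for stationary laws. Both parts of Theorem 6.1 exceed this order by an unbounded factor whenever $S,K\to\infty$.

### 6.2 Optimality of DistList

**Proposition 6.3 (Baselines).** Let $1<p<2$ and $K\ge3$. Under Assumption 3.1, batched DistLCB has the following regret bounds.

1. With $\lambda=1$, against an oblivious user, $\mathcal R_n\le CK^{1-1/p}n^{1/p}$.
2. With $\lambda=\ln K$, against any adaptive user, $\mathcal R_n\le C(K\ln K)^{1-1/p}n^{1/p}$.
3. Let $\lambda=1$, use horizon $\lceil n/S\rceil$, and restart at every change and whenever this horizon expires. Against an adaptive user with at most $S$ segments, $\mathcal R_n\le C(KS)^{1-1/p}n^{1/p}$.

**Theorem 6.4 (Regret of DistList).** Let $1<p<2$, $K\ge3$, $S\ge\max\{2,\ln K\}$, and $n\ge K(\ln K)^2$. Under Assumption 3.1, against any adaptive user with at most $S$ segments, DistList satisfies
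$$\mathcal R_n\le C\,(K\ln K)^{1-1/p}n^{1/p}D^{-1/p}.$$

The proofs are in Appendix C. Halving the risk measures of Theorem 6.1(a) makes them 1-Lipschitz and gives our main conclusion.

**Corollary 6.5 (Minimax Regret).** Let $1<p<2$, $K\ge C$, and $n\ge CK(\ln K)^{2+p'}$. If $S\ge\ln K$, then
$$\mathcal R^*(n,K,S)=\Theta_p\left(\frac{(K\ln K)^{1-1/p}\,n^{1/p}}{\big(\ln(e+\ln K/\ln S)\big)^{1/p}}\right).$$
If $2\le S<\ln K$, then
$$c\,(\ln S)^{-1/p}\le\frac{\mathcal R^*(n,K,S)}{(KS)^{1-1/p}n^{1/p}}\le C.$$

**Remark 6.6 (Limitations).** A gap of order $(\ln S)^{1/p}$ remains for $S<\ln K$. The user in our lower bound exploits knowledge of the laws. The bound concerns adaptive choices and does not apply to the fixed-risk or Pareto regret of [1]. Our upper bounds do not cover $p=2$, and we make no claim that the lists can be computed efficiently.

## 7 Conclusion

For $1<p<2$, a risk measure agnostic algorithm can follow an arbitrary adaptive user with $\ln K$ in place of the $\ln n$ in the regret bound of [1]. Under the conditions of Corollary 6.5, this is optimal once the user is allowed $K^{\Omega(1)}$ changes. For $S\ge\ln K$, the best further improvement is a factor of order $D^{1/p}$, which comes from the metric entropy of the tails. The exact rates for $S<\ln K$, and for spectral risk measures when $S=K^{o(1)}$, remain open.

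## A Median of Empirical Quantiles and Lists

**Lemma A.1.** Let $k\ge9$ be odd. Let $G_1,\dots,G_k$ be independent random elements of $L_1(I)$ for an interval $I$, or independent real random variables, with $\mathbb E\|G_j\|\le r$. For $x\ge1$, their pointwise median satisfies
$$\mathbb P\big(\|\mathrm{med}_jG_j\|>4(2e)^4xr\big)\le e^{-k}x^{-2}.$$

*Proof.* Put $u=(2e)^4x$ and call $j$ bad if $\|G_j\|>ur$. By Markov's inequality and a union bound, more than $k/4$ indices are bad with probability at most $2^ku^{-k/4}\le e^{-k}x^{-2}$.

Suppose at most $k/4$ are bad. At every point, at least $k/2$ indices satisfy $|G_j|\ge|\mathrm{med}|$, and at least $k/4$ of these are good. Thus $(k/4)|\mathrm{med}|\le\sum_{j\text{ good}}|G_j|$. Taking norms completes the proof. □

### A.1 Proof of Lemma 4.1

Let $\hat F$ be the empirical CDF of $\lceil B^p\rceil$ samples. Since $F(x)(1-F(x))\le|x|^{-p}$ and $p<2$, for every $b>0$,
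$$\mathbb E\int_{-b}^b|\hat F-F|\le CB^{-p/2}b^{1-p/2}.\tag{1}$$
Also, $\mathbb E\int_{|x|>B}|\hat F-F|\le2\mathbb E(|X|-B)_+\le2B^{1-p}$. Hence $\mathbb E\|\hat F-F\|_1\le CB^{1-p}$.

Choose $B^{1-p}=c\eta$ with $c$ small. Apply Lemma A.1 to the errors $\hat F_j-F$ of $k$ blocks, where $k$ is the smallest odd integer at least $\max\{9,\ell\}$. □

### A.2 Proof of Theorem 4.2

It suffices to obtain accuracy $C\varepsilon$, since we may then rescale $\varepsilon$ and enlarge $C_1$. Set
$$B=\Delta^{-1/(p-1)},\qquad b=Bd^{-2/(2-p)},\qquad B'=\varepsilon^{-1/(p-1)},\qquad\zeta=\varepsilon b^p.$$
Use $k$ blocks of size $\lceil B^p\rceil=\lceil\Delta^{-p'}\rceil$, where $k$ is the smallest odd integer at least $2\ell+9$.

**1. The body.** The right side of (1) is $C\varepsilon$. By Lemma A.1, except with probability $e^{-k}$, the MoEQ satisfies
$$\int_{-b}^b|\hat F_{\rm med}-F|\le C\varepsilon.\tag{2}$$

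**2. The tails.** Let $R$ be the odd map that sends $[0,b)$ to zero and rounds $x\ge b$ down to the grid $\{b,b+\zeta,\dots\}\cap[b,B']$. Every law in $\mathcal H(p)$ satisfies
$$\mathbb E\,|X-R(X)|\,\mathbb I[|X|\ge b]\le\zeta b^{-p}+(B')^{1-p}=2\varepsilon.\tag{3}$$
For large $C_1$, the number $g$ of nonzero values of $R$ satisfies
$$g\le2(B'/\zeta+1)\le4d^{\,p'+2p/(2-p)}\le\ell.$$

Define $\omega(x)=B\max\{|x/B|^{p/2},|x/B|^p\}$. For each assignment $s$ of signs to the $g$ nonzero values, let $f_s(x)=s(R(x))\,\omega(R(x))$, with $f_s=0$ where $R=0$. Then $|f_s|\le\omega$, so
$$\mathbb E\,f_s(X)^2\,\mathbb I[|X|\le B]\le B^{2-p},\qquad \mathbb E\,|f_s(X)|\,\mathbb I[|X|>B]\le B^{1-p}=\Delta.$$
A block average of $f_s$ therefore has expected absolute error at most $3\Delta$. Let $\hat m_s$ be the median of these averages. Except with probability $2^ge^{-k}$,
$$|\hat m_s-\mathbb E_\mu f_s|\le C\Delta\quad\text{for all }s.\tag{4}$$

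Let $\mathcal C$ consist of all laws in $\mathcal H(p)$ that satisfy (2) and (4) in place of $\mu$. It contains $\mu$ with probability at least $1-(2^g+1)e^{-k}\ge1-e^{-\ell}$. If $\mathcal C$ is empty, return the point mass at zero. Otherwise it remains to cover $\mathcal C$.

**3. The cover.** Fix $\mu_0\in\mathcal C$. For $\mu'\in\mathcal C$, let $\xi'$ be the difference between the laws of $R(X)$ under $\mu'$ and $\mu_0$, restricted to nonzero points. Taking $s$ to be the sign of $\xi'$ in (4) gives $\int\omega\,d|\xi'|\le C\Delta$.

Define $\Phi_\xi(x)=\xi((x,\infty))$ for $x>0$ and $\Phi_\xi(x)=\xi((-\infty,x])$ for $x<0$. By (2) and (3), any $\mu',\mu''\in\mathcal C$ satisfy
$$W_1(\mu',\mu'')\le C\varepsilon+\|\Phi_{\xi'}-\Phi_{\xi''}\|_1.\tag{5}$$

Nonincreasing functions with graphs in a fixed rectangle of area $A$ have an $L_1$-cover of radius $2\eta$ and size at most $16^{A/\eta}$. Indeed, one function suffices if $A\le\eta$. Otherwise, use the at most $4^u$ monotone staircases on a $u\times u$ grid, where $u=\lceil A/\eta\rceil$. They approximate every such function to within $2A/u$.

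For $i\in\mathbb Z$, consider the positive part of $\xi'$ on $(2^{i-1}B,2^iB]$. Its mass is at most $C\Delta/\omega(2^{i-1}B)$, and its contribution to $\Phi_{\xi'}$ is a nonincreasing function on $(0,2^iB)$. The corresponding rectangle has area at most
$$C\Delta\min\{2^{i(1-p/2)},2^{-i(p-1)}\}\le C\Delta\,2^{-2\alpha|i|},\qquad 2\alpha:=\min\{1-p/2,\,p-1\}.$$
Cover this contribution using $\eta=\varepsilon2^{-\alpha|i|}$, and treat negative parts and the negative half-line in the same way. The radii sum to at most $C\varepsilon$, and the logarithms of the sizes sum to at most $Cd$.

Choose one member of $\mathcal C$ from each nonempty cell of the resulting cover. By (5), these members form the required list. □

## B Lower Bounds

### B.1 A Reduction

We use laws in $\mathcal H(p)$ of the form
$$\mu_{a,0}=\sigma_a,\qquad\mu_{a,i}=(1-q)\sigma_a+qw_i\qquad(a\in[K],\ i\in[T]).$$
Here $q\le1/2$, each $\sigma_a$ is supported in $[-1/2,1/2]$, and each $w_i$ is supported outside that interval. We call a draw from $w_i$ an *outlier*.

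Let $\Delta\ge\varepsilon>0$. Suppose that for each $i\in[T]$ and $E\subseteq[K]$ there are a risk measure $\rho_{i,E}$ and a number $v$ such that:

- **(R1)** $\rho_{i,E}(\mu_{a,i})=v$ if $a\notin E$.
- **(R2)** $\rho_{i,E}(\mu_{a,j})\ge v+\varepsilon$ if $j\ge1$ and either $j\ne i$ or $a\in E$.
- **(R3)** $\rho_{i,E}(\mu_{a,0})\ge\rho_{i,E}(\mu_{b,j})+\Delta$ for all $a,b$ and all $j\ge1$.

**Lemma B.1.** Let $K$ exceed a large absolute constant. Suppose $n\ge T$, $h\ge1$, $Te^h\le K^{1/4}$, and $Th\le2\ln K$. For every policy, there are laws from this family and a user of these risk measures, with at most $900Te^h$ segments, such that
$$\mathcal R_n\ge c\min\{n\varepsilon,\ \Delta KTh/q\}.$$

*Proof.* Put $\pi=K^{-1/2}$ and $\beta=8e^h/K$. Draw independent labels $y_a\in\{0,\dots,T\}$ with $\mathbb P(y_a=i)=\pi\,\mathbb P(y_a=0)$ for $i\ge1$. Give action $a$ the law $\mu_{a,y_a}$. Let $N_a(t)$ count its pulls before round $t$, and call it *exposed* once it has produced an outlier.

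**1. The user.** There are $T$ phases of length $\lfloor n/T\rfloor$. At the first round $t_i$ of phase $i$, the user forms a new set $E$, containing only actions with label $i$. Exposed actions with this label are always included. Each unexposed one is left out, independently, with probability
$$\min\Big\{1,\ \frac{\beta}{\pi(1-q)^{N_a(t_i)}}\Big\}.$$
Call an action *hidden* if it has label $i$ and is outside $E$. The user announces $\rho_{i,E}$ and adds each hidden action to $E$ as soon as it is exposed. The last risk measure is kept for any leftover rounds. We first analyze this user without a limit on segments.

**2. The posterior.** Let $\mathcal G_t$ be generated by the learner's random seed, the actions and observations before $t$, the sets $E$ through round $t$, and the labels of exposed actions. Then $A_t$ is $\mathcal G_t$-measurable. The likelihood of this information factorizes over actions, so the labels are independent given $\mathcal G_t$.

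Call an action *silent* if it is unexposed and has never belonged to $E$. Hidden actions and actions with label 0 are silent. For a silent action in phase $i$, the posterior odds of label $i$ against label 0 are the product of $\pi$, $(1-q)^{N_a(t)}$, and the probability of being left out. They equal
$$o_a(t)=\min\big\{\pi(1-q)^{N_a(t)},\ \beta(1-q)^{N_a(t)-N_a(t_i)}\big\}.$$
The odds of every nonzero label are at most $\pi$, and $T\pi\le1$. Hence, for silent $a$,
$$o_a(t)/2\le\mathbb P(a\text{ is hidden}\mid\mathcal G_t)\le\beta.\tag{6}$$

Call round $t$ of phase $i$ *hard* if at least $K/2$ silent actions satisfy both
$$qN_a(t)\le\tfrac18\ln K,\qquad q\,(N_a(t)-N_a(t_i))\le h/2.\tag{7}$$
This event is $\mathcal G_t$-measurable. Since $1-q\ge e^{-2q}$, these actions have $o_a(t)\ge\min\{K^{-3/4},8/K\}=8/K$.

By (6) and independence, in a hard round a hidden action exists with conditional probability at least $1-e^{-2}$. The selected action is hidden with conditional probability at most $\beta\le0.1$. By (R1)–(R3), a hard round therefore has gap at least $\varepsilon$ with conditional probability at least $3/4$.

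**3. The number of segments.** By (6), the expected number of hidden actions at the start of a phase is at most $8e^h$. The expected number of segments is thus at most $9Te^h$. The number of nonzero labels is binomial, with mean between $\sqrt K/2$ and $K^{3/4}$.

Let $\mathcal E$ be the event that there are at most $900Te^h$ segments and between 1 and $K/4$ nonzero labels. For large $K$, we have $\mathbb P(\mathcal E)\ge0.98$. A user who stops switching at the segment limit behaves identically on $\mathcal E$. Gaps are nonnegative, so it suffices to bound the regret incurred on $\mathcal E$.

**4. The regret.** Let $Z$ count the pulls of actions with label 0, and put $Z_0=KTh/(80q)$. On $\mathcal E$, each such pull has gap at least $\Delta$. If $\mathbb P(\mathcal E,\,Z>Z_0)\ge0.4$, the regret is at least $0.4\Delta Z_0$.

Otherwise, $\mathbb P(\mathcal E,\,Z\le Z_0)\ge0.58$. On this event, at most $8qZ_0/\ln K\le K/5$ actions with label 0 ever violate the first condition in (7). At least half of the phases contain at most $2Z_0/T$ pulls of actions with label 0. In each such phase, at most $K/20$ of these actions violate the second condition. At least $3K/4$ actions have label 0, so every round of such a phase is hard.

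This event therefore yields at least $n/4$ hard rounds. By Step 2, the expected number of rounds with gap at least $\varepsilon$ is at least $\frac34\cdot0.58\cdot\frac n4\ge0.1n$. Restricting to $\mathcal E$ loses at most $0.02n$, so the regret is at least $0.08n\varepsilon$.

In both cases, some fixed labeling attains at least the average regret. □

### B.2 Proof of Theorem 6.1

**Parameters.** Let $S'=\min\{S/900,K^{1/4}\}/(2e)$. If $S'<2$, then $S$ is bounded by an absolute constant, since $K$ is large. In this case we use the mean, which is spectral. Its minimax regret over $\mathcal H(p)$ is at least $0.01K^{1-1/p}n^{1/p}$ for $n\ge K$ [2, Theorem 2], which gives both claims.

Otherwise, set
$$M'=\min\{S',\ln K\},\qquad h=1+\ln(S'/M'),\qquad T=\lceil M'/h\rceil,\qquad m=8\lceil\log_2(2T)\rceil.$$
We have $cM\le M'\le M$ and $h\le M'$. Hence $M'\le Th\le2M'$ and $Te^h\le2eS'$. The conditions of Lemma B.1 hold, and its user has at most $S$ segments.

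Moreover, $m\le CD$, by the following three cases.

- If $S\ge900K^{1/4}$, then $h\ge c\ln K$, so $T\le C$.
- If $S<900K^{1/4}$ and $S'\le(M')^2$, then $\ln S\le C\ln(2M)$. Thus $D\ge c\ln(2M)$, while $T\le2M$.
- In the remaining case, $h\ge\frac12\ln S'\ge c\ln S$, so $T\le CM/\ln S$.

**Quantile functions.** For $u\in[0,1]^k$, divide $(0,1)$ into $k$ equal cells. Let $Q_u$ equal $(2j-1-u_j)/(2k)$ on the left half of cell $j$, and $(2j-1+u_j)/(2k)$ on its right half. Then $Q_u$ is nondecreasing, takes values in $[0,1]$, and has integral $1/2$. Direct integration gives
$$\|Q_u-Q_{u'}\|_1=\frac{\|u-u'\|_1}{2k^2},\qquad\int_0^1 Q_uQ_{u'}=s_k+\frac{\langle u,u'\rangle}{4k^3},\tag{8}$$
where $s_k$ depends only on $k$.

The Varshamov–Gilbert bound [16, Lemma 2.9] states that for $k\ge8$ there are at least $2^{k/8}$ binary words of length $k$ with pairwise Hamming distance at least $k/8$. Choose such words $u_1,\dots,u_T$ of length $m$. Below, $Y$ is uniform on $(0,1)$, and
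$$B=(2q)^{-1/p},\qquad\Gamma=qB=2^{-1/p}q^{1-1/p}.$$
All outliers will have magnitude in $[B/2,B]$, so all $p$-th moments are at most $2^{-p}+qB^p\le1$.

**Proof of (a).** Set $q=KThm/n$. The assumption on $n$ ensures that $B\ge2$ and that $\Gamma\ln K$ is as small a constant as we wish.

Using words of length $8\lceil\log_2(2K)\rceil$, choose $\sigma_1,\dots,\sigma_K$ among the laws of $Q_u(Y)-1/2$, with pairwise distances at least $c/\ln K\ge5\Gamma$. Let $w_i$ be the law of $\pm B(1+Q_{u_i}(Y))/2$, with an independent fair sign. Every $\mu_{a,i}$ has mean zero. For distinct $i,j\ge1$,
$$W_1(\mu_{a,i},\mu_{a,j})\ge\frac{\Gamma}{32m},\qquad\frac\Gamma4\le W_1(\mu_{a,0},\mu_{a,i})\le2\Gamma.$$
By the triangle inequality, laws belonging to different actions are at distance at least $\Gamma$.

Given $(i,E)$, define $f$ on this finite family. Set $f=0$ on $\mu_{a,i}$ for $a\notin E$, set $f=\Gamma/4$ on every $\mu_{a,0}$, and set $f=\Gamma/(32m)$ elsewhere. The distances above show that $f$ is 1-Lipschitz. Extend it to all laws by $f(\mu)=\min_{\mu'}\{f(\mu')+W_1(\mu,\mu')\}$, where $\mu'$ ranges over the family. With $\bar\mu$ denoting the centered law, define
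$$\rho_{i,E}(\mu)=\mathbb E_\mu X+\tfrac12f(\bar\mu).$$

This functional is translation-equivariant. It is 2-Lipschitz because $W_1(\bar\mu,\bar\mu')\le2W_1(\mu,\mu')$. If $\mu'$ stochastically dominates $\mu$, the mean increases by exactly $W_1(\mu,\mu')$, and the second term decreases by at most that amount. Thus $\rho_{i,E}$ is monetary.

Conditions (R1)–(R3) hold with $\varepsilon=\Gamma/(64m)$ and $\Delta=\Gamma/16$. Lemma B.1 gives
$$\mathcal R_n\ge cn\Gamma/m\ge c(KTh)^{1-1/p}n^{1/p}m^{-1/p}.$$
Since $Th\ge cM$ and $m\le CD$, this proves (a).

**Proof of (b).** Set $q=KThm^2/n$. For large $K$ we have $q\le K^2/n$, so $\Gamma\le K^{-3}$ and $B\ge2$.

Let $v_i=(u_i,\mathbf 1-u_i)\in\{0,1\}^{2m}$, and let $e_a$ be the $a$-th unit vector in $\mathbb R^K$. Take $\sigma_a$ to be the law of $Q_{e_a}(Y)-1/2$, and $w_i$ to be the law of $-B+BQ_{v_i}(Y)/2$. Choose $\eta\in[0,1]$ with $(1-q)\eta/(4K^3)=\Gamma/(512m^2)$. With $z=5/2-q$, define a spectrum by
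$$z\,\phi_{i,E}(x)=\begin{cases}1+Q_{\mathbf 1-v_i}(x/q),&0<x<q,\\ 2+Q_{\eta\mathbf 1_E}\big(\frac{x-q}{1-q}\big),&q<x<1.\end{cases}$$
It is nondecreasing, integrates to one, and lies in $[1/z,3/2]$. Let $\rho_{i,E}$ be its spectral risk measure.

For $j\ge1$, the outliers of $\mu_{a,j}$ occupy exactly the quantile levels below $q$. Also, $\langle\mathbf 1-v_i,v_j\rangle=\|u_i-u_j\|_1$. By (8),
$$z\,\rho_{i,E}(\mu_{a,j})=\text{const}+\frac{\Gamma\|u_i-u_j\|_1}{64m^3}+\frac{\Gamma\,\mathbb I[a\in E]}{512m^2}.\tag{9}$$
Thus (R1) and (R2) hold with $\varepsilon=\Gamma/(512zm^2)$.

The quantile function of $\mu_{a,0}$ dominates that of $\mu_{a,j}$, and their means differ by $3\Gamma/4$. Since $z\phi_{i,E}\ge1$, the corresponding values of $z\rho_{i,E}$ differ by at least $3\Gamma/4$. The values in (9) vary by at most $\Gamma/4$, so (R3) holds with $\Delta=\Gamma/(2z)$. Lemma B.1 gives
$$\mathcal R_n\ge cn\Gamma/m^2\ge c(KTh)^{1-1/p}n^{1/p}m^{-2/p},$$
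which proves (b). □

## C Upper Bounds

Call an output of $\mathrm{Est}(\eta,\ell)$ *accurate* if its error is at most $\eta$. Call a list accurate if it contains a law within $\varepsilon$ of the truth.

### C.1 Proof of Lemma 5.1

Let $\varepsilon_r=c\varepsilon2^{-r/(2p')}$, with $c$ chosen so that $2\sum_{r\ge1}\varepsilon_r\le\varepsilon$, and let $\delta_r=2^{-r}\delta/3$. In iteration $r$, apply $\mathrm{Est}(\varepsilon_r,\ln(1/\delta_r))$ to every remaining action. Keep the half with the lowest estimated risks, rounding up, and stop when one action remains.

The lowest remaining true risk increases by more than $2\varepsilon_r$ only if the best action's estimate is inaccurate, or all retained estimates are inaccurate. By Markov's inequality, this has probability at most $3\delta_r$. Summing over $r$ proves correctness.

Iteration $r$ involves at most $2^{2-r}|U|$ actions, each pulled at most $C(r+\ln(1/\delta))\varepsilon^{-p'}2^{r/2}$ times. Summing gives the sample bound. □

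### C.2 Proof of Proposition 6.3

If $K\lambda>n$, the bound $\mathcal R_n\le2n$ suffices. Otherwise, generate each action's samples in advance, which defines its estimates $\hat\mu_{a,j}$ at all stages. Put
$$e_{a,j}=\big(W_1(\hat\mu_{a,j},\mu_a)-\Delta_j\big)_+,\qquad Z_a=\sum_{j\le J}e_{a,j}.$$
We have $e_{a,J}=0$. Integrating Lemma 4.1 gives $\mathbb Ee_{a,j}\le\Delta_je^{-\lambda-2|j|}$, so $\mathbb EZ_a\le C\Delta e^{-\lambda}$.

Let $a_t^*$ be the first optimal action for $\rho_t$. Comparing its index with that of $A_t$ bounds the gap in round $t$ by
$$2\Delta_{j(A_t)}+e_{A_t,j(A_t)}+Z_{a_t^*}.$$
An action is pulled at most $C(\lambda+|j|)\Delta_j^{-p'}$ times at stage $j$. The first terms therefore sum to at most $2n\Delta+CK\lambda\Delta^{1-p'}$. The second terms have expected sum at most $CK\lambda\Delta^{1-p'}$. Since $K\lambda\Delta^{1-p'}=n\Delta$,
$$\mathcal R_n\le Cn\Delta+\mathbb E\sum_tZ_{a_t^*}.$$

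For an oblivious user, $a_t^*$ is independent of the samples, which proves claim 1. For an adaptive user, the last sum is at most $n\sum_aZ_a$. Taking $\lambda=\ln K$ proves claim 2.

For claim 3, we may assume $S\le n$. There are at most $2S$ runs, each with a fixed risk measure. Given the past, the regret of an interrupted run is at most that of its completion, because gaps are nonnegative. Claim 1 then gives $\mathcal R_n\le2S\cdot CK^{1-1/p}\lceil n/S\rceil^{1/p}$, as required. □

### C.3 Proof of Theorem 6.4

If $\Lambda<\Lambda_0$, then $D\le C$ and Proposition 6.3 applies. Otherwise, for large $\Lambda_0$,
$$S^2\le K,\qquad 1\le d\le\Lambda\le L\le S,\qquad 3L\ge C_1d^{C_1},\qquad\Delta\le1.$$
Theorem 4.2 applies, and every list has at most $\sqrt\Lambda$ members. Furthermore,
$$n\varepsilon=KL\Delta^{1-p'}=(KL)^{1-1/p}n^{1/p}d^{-1/p},$$
and $d\ge cD$. It therefore suffices to prove $\mathcal R_n\le Cn\varepsilon$.

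The user can interrupt a call but cannot alter its samples. Given the past at the start of a call, the probability that it completes and fails is thus at most its nominal failure probability.

**1. Screening.** At most $K+S\le2K$ calls are started at each screening stage, and at most $2K$ calls are started for lists. If all estimates at stages $j$ and above are accurate, then in every segment the set $V$ after stage $j$ contains all optimal actions and only actions with gap at most $4\Delta_j$. This follows by induction, starting from the bound $2\le4\Delta_J$ on all gaps.

Charge $4\Delta_{j+1}$ to each screening pull at stage $j$, and $4\Delta$ to each pull used for a list. The total charge is at most
$$CK\sum_{j\ge0}(L+j)(2^j\Delta)^{1-p'}\le Cn\varepsilon.$$

Regard lists as stage $-1$. If $j$ is the highest stage with an inaccurate output, every pull is either covered by its charge or has gap at most $4\Delta_{j+1}$. This event has probability at most $CKe^{-3L-2j}$. Summing over $j\ge-1$, such failures contribute at most $Cn\Delta/K^2\le Cn\varepsilon$ to the regret.

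It remains to bound the regret of Steps 2–4 on the event $\mathcal E$ that all screening estimates and lists are accurate. On $\mathcal E$, every pull in those steps has gap at most $4\Delta$.

**2. Pulls before commitment.** For segment $s$, define
$$Y_s=\Big\{a\in V:\rho(\mu_a)<\min_{b\in U}\rho(\mu_b)\Big\}.$$
Take $Y_s$, $U$, and $G$ to be empty if the relevant step is not reached. Order $V$ by true risk. All members of $Y_s$ precede the first member of $U$, so $\mathbb E|Y_s|\le S$.

Step 2 completes and fails with probability at most $2\delta$. When it succeeds,
$$\rho(\mu_{a_0})-6\varepsilon\le\tau\le\min_{b\in U}\rho(\mu_b)-3\varepsilon.\tag{10}$$
At most $K\sqrt\Lambda+S\le2K\sqrt\Lambda$ tests are ever started. A law accepted by an accurate test is within $3\varepsilon$ of $\mu_a$. Under (10), every member of $G$ therefore belongs to $Y_s$ or has had an inaccurate test. In each segment,
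$$\mathbb E|U|\le1+K/S,\qquad\mathbb E|G|\le S+2K\sqrt\Lambda\,\delta+2K\delta.$$

These quantities sum to at most $CK$ over all segments. By Lemmas 4.1 and 5.1, the calls in Steps 2–4 use at most $CK\sqrt\Lambda\,\varepsilon^{-p'}\ln S$ pulls in expectation. Their regret on $\mathcal E$ is at most
$$CK\sqrt\Lambda\,d^{p'}\Delta^{1-p'}\ln S\le CKL\Delta^{1-p'}=Cn\varepsilon,$$
where we used $d^{p'}\le C\sqrt\Lambda$ and $\Lambda\ln S=L$.

**3. Pulls after commitment.** Let $\theta_a$ be a member of $\mathcal L_a$ closest to $\mu_a$, fixed when the list is created. Call a test in segment $s$ *critical* if it concerns $(a,\theta_a)$ with $a\in Y_s$. Whether a test is critical is determined before its samples are drawn.

The expected number of critical tests is at most $\sum_s\mathbb E|Y_s|\le S^2$. Hence some critical test is inaccurate with probability at most $S^2\delta$. Some call in Step 2 or Step 4 fails with probability at most $3S\delta$. Together these events have probability at most $4/S$, so on $\mathcal E$ they contribute at most $16n\Delta/S\le16n\varepsilon$.

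Suppose $\mathcal E$ holds and neither event occurs. Whenever $\theta_a$ is tested, $\rho(\mu_a)<\tau+\varepsilon$, so the test is critical by (10). It is therefore accurate, and $\theta_a$ is never rejected.

Consider a segment that reaches commitment, and let $a^*\in V$ be optimal. If $\rho(\theta_{a^*})<\tau$, then $a^*\in G$, and the committed action has gap at most $\varepsilon$. Otherwise,
$$\rho(\mu_{a^*})\ge\tau-\varepsilon\ge\rho(\mu_{a_0})-7\varepsilon,$$
so the committed action has gap at most $8\varepsilon$. These pulls contribute at most $8n\varepsilon$, which completes the proof. □
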